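# ONE SEGMENT PER COALITION: A SHORT PROOF OF THE PULLSHAP BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The PullSHAP error bound rests on a theorem that controls, by mixed second derivatives, how far an encoder departs from its additive surrogate on a coalition. We prove a stronger form of that theorem with two applications of the fundamental theorem of calculus. The argument follows the straight segment from the baseline to the coalition and compares it with the diagonal. It needs no auxiliary atoms, feature ordering, or telescoping. Interactions inside the coalition never enter, so the bound $2K_{\mathrm{int}}(S)+\frac12K_{\mathrm{cross}}(S)$ becomes $\frac12K_{\mathrm{cross}}(S)$. The full error decomposition follows under the original hypotheses. A supplementary calculation lowers its curvature term from $4L_f\mathcal K_p$ to $\frac12L_f\mathcal K_p$ and shows that the new constants are optimal.

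## 1 INTRODUCTION

For a predictor $F=f\circ p$, PullSHAP (Anonymous, 2026) approximates input-feature Shapley values by integrating the derivatives of the encoder $p$ and the downstream map $f$ separately. Its guarantee, Theorem 4 of that paper, is

$$|\widehat\phi_j-\phi_j^{\mathrm{Sh}}|\le \mathcal D_{p,j}+\mathcal I_j(h)+\mathcal Q_j,\qquad \mathcal D_{p,j}\le 4L_f\mathcal K_p. \tag{1}$$

The first inequality follows from Lipschitz continuity and the triangle inequality. The second depends on the paper's central result, the Cross-Interaction Pullability theorem (Theorem 3 there):

$$D_p(S)\le 2K_{\mathrm{int}}(S)+\tfrac12K_{\mathrm{cross}}(S),\qquad \max_S D_p(S)\le 2\mathcal K_p. \tag{2}$$

Section 2 recalls the notation.

The original proof of (2), the only earlier one we know, has three steps. It first compares the effect of a coalition with the sum of its members' individual effects, through a nested telescoping argument along edges of the cube. It then compares each individual effect with an integral along the diagonal. Finally, it combines the two estimates by counting pairs with multiplicity.

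We observe that the second step works for the whole coalition at once, which makes the first and third unnecessary. The term $2K_{\mathrm{int}}(S)$ disappears with them, since it arises only from splitting the coalition into single features.

**Contributions.** We give (i) a two-identity proof of a strengthening of (2), from which we derive (1), and (ii) optimal constants for both bounds, with matching examples. Part (i) is proved in Appendix A using elementary calculus alone and does not depend on part (ii).

## 2 PROBLEM SETUP

We keep the definitions and hypotheses of Anonymous (2026). Fix a baseline $x^0\in\mathbb R^d$, an explicand $x$, and any norm on $\mathbb R^r$. The encoder $p$ takes values in $\mathbb R^r$ and is $C^2$ on the axis-aligned box spanned by $x^0$ and $x$. Put

$$q(u)=p\big(x^0+u\odot(x-x^0)\big),\qquad u\in[0,1]^d.$$

A coalition $S\subseteq[d]$ corresponds to the vertex $\mathbf 1_S$, and $\mathbf 1=\mathbf 1_{[d]}$. The atoms, the additive surrogate, and its distortion are

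$$a_i=\int_0^1\partial_iq(t\mathbf 1)\,dt,\qquad \widetilde q(S)=q(0)+\sum_{i\in S}a_i,\qquad D_p(S)=\|q(\mathbf 1_S)-\widetilde q(S)\|.$$

For $i\ne k$, let $\kappa_{ik}=\sup_{u\in[0,1]^d}\|\partial^2_{ik}q(u)\|$, and set

$$\mathcal K_p=\sum_{i<k}\kappa_{ik},\qquad K_{\mathrm{int}}(S)=\sum_{\substack{i<k\\ i,k\in S}}\kappa_{ik},\qquad K_{\mathrm{cross}}(S)=\sum_{i\in S}\sum_{k\notin S}\kappa_{ik}.$$

Given a feature $j$, the symbol $\mathbb E_j$ denotes expectation over the set $S$ of predecessors of $j$ in a uniformly random ordering of $[d]$. The quantity to be approximated is

$$\phi_j^{\mathrm{Sh}}=\mathbb E_j\big[f(q(\mathbf 1_{S\cup\{j\}}))-f(q(\mathbf 1_S))\big].$$

## 3 PULLABILITY FROM CROSSING INTERACTIONS

Only pairs that a coalition separates contribute to its distortion.

**Theorem 1 (Crossing-Pair Bound).** *For every $S\subseteq[d]$,*

$$D_p(S)\le\tfrac12K_{\mathrm{cross}}(S)\le\tfrac12\mathcal K_p. \tag{3}$$

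*In particular, both inequalities in (2) hold.*

*Proof idea.* Both $q(\mathbf 1_S)-q(0)$ and $\sum_{i\in S}a_i$ are integrals of $\sum_{i\in S}\partial_iq$, the first along $t\mathbf 1_S$ and the second along $t\mathbf 1$. These two points agree on $S$ and differ by $t$ in every other coordinate. The integrands therefore differ by at most $tK_{\mathrm{cross}}(S)$, and $\int_0^1t\,dt=\frac12$. Appendix A.1 writes out the two identities.

Thus the surrogate is exact on any coalition that does not interact with its complement, however strongly its members interact with one another.

## 4 ERROR CONTROL AND OPTIMAL CONSTANTS

Write $z^0=q(0)$ and $\Delta z=q(\mathbf 1)-q(0)$. The case $S=[d]$ of (3) gives $\Delta z=\sum_ia_i$. Let $f:\mathbb R^r\to\mathbb R$ be differentiable, with the integral in (4) defined. Assume it is $L_f$-Lipschitz on a set containing all the points $q(\mathbf 1_S)$ and $\widetilde q(S)$.

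Put $h(u)=f(z^0+\sum_iu_ia_i)$. By the chain rule, the ideal PullSHAP value is the Aumann–Shapley allocation of $h$:

$$\phi_j^{\mathrm{Pull}}:=a_j^\top\int_0^1\nabla f(z^0+t\Delta z)\,dt=\int_0^1\partial_jh(t\mathbf 1)\,dt. \tag{4}$$

The computed value $\widehat\phi_j$ uses Gauss–Legendre quadrature for $a_j$ and for the averaged gradient. The Shapley–Shubik allocation of $h$ is

$$\phi_j^{\mathrm{SS}}=\mathbb E_j\big[f(\widetilde q(S\cup\{j\}))-f(\widetilde q(S))\big].$$

The representation, allocation, and numerical terms are

$$\mathcal D_{p,j}=L_f\,\mathbb E_j\big[D_p(S)+D_p(S\cup\{j\})\big],\qquad \mathcal I_j(h)=|\phi_j^{\mathrm{Pull}}-\phi_j^{\mathrm{SS}}|,\qquad \mathcal Q_j=|\widehat\phi_j-\phi_j^{\mathrm{Pull}}|.$$

**Theorem 2 (Attribution Error Bound).** *For each $j\in[d]$,*

$$|\widehat\phi_j-\phi_j^{\mathrm{Sh}}|\le\mathcal D_{p,j}+\mathcal I_j(h)+\mathcal Q_j,\qquad \mathcal D_{p,j}\le L_f\mathcal K_p. \tag{5}$$

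*In particular, (1) holds.*

*Proof idea.* As in the original argument, pass from $\phi_j^{\mathrm{Sh}}$ to $\widehat\phi_j$ through $\phi_j^{\mathrm{SS}}$ and $\phi_j^{\mathrm{Pull}}$. Then apply (3). See Appendix A.2.

Averaging the first inequality in (3) exactly gives the best possible curvature term. Let $\sigma_j=\sum_{i\ne j}\kappa_{ij}$.

**Proposition 3 (Optimal Constants).** *For each $j\in[d]$,*

$$\mathcal D_{p,j}\le L_f\big(\tfrac13\mathcal K_p+\tfrac16\sigma_j\big)\le\tfrac12L_f\mathcal K_p. \tag{6}$$

*Moreover, prescribe any values $\kappa_{ik}=\kappa_{ki}\ge0$, not all zero.*

*(a) Some scalar encoder with these curvatures has $D_p(S)=\frac12K_{\mathrm{cross}}(S)$ for all $S$.*

*(b) For each $j$, some encoder into $(\mathbb R^2,\ell_1)$ with these curvatures and some quadratic $f$ with $L_f=1$ satisfy*

$$\mathcal I_j(h)=\mathcal Q_j=0,\qquad |\widehat\phi_j-\phi_j^{\mathrm{Sh}}|=\tfrac13\mathcal K_p+\tfrac16\sigma_j.$$

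*Proof idea.* The predecessors of $j$ separate two other features exactly when $j$ falls between them, which has probability $\frac13$. Both examples are built from $\sum_{i<k}\kappa_{ik}u_iu_k$. Appendix B contains the calculations.

When every interacting pair contains $j$, we have $\sigma_j=\mathcal K_p$. The constant $\frac12$ in (6) is then attained by the attribution error itself.

## 5 RELATED WORK

**Single-feature estimates.** The framework, the bounds (1) and (2), and the three-term decomposition are due to Anonymous (2026). Step 2 of their Appendix B.1 is the case $|S|=1$ of Theorem 1. For scalar functions, the same comparison appears earlier in the proof of Lemma 4.3 of Axiotis et al. (2023). They bound the gap between a feature's integrated gradient (Sundararajan et al., 2017) and its individual effect by half of a bound on off-diagonal Hessian row sums. They also use the fact that the gradient on a non-interacting block is unaffected by the other coordinates. Our proof extends this comparison, and our contribution is to see that, applied to an arbitrary coalition, it yields the entire pullability theorem.

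**Path dependence and mixed derivatives.** Expressing differences between path attributions through mixed partials is an established idea. Sun & Sundararajan (2011) use Stokes' theorem to convert path attributions into area integrals, and they characterize when the Aumann–Shapley and Shapley–Shubik methods coincide. Ward et al. (2020) use Stokes' theorem to compare the diagonal with edge paths, and Kavak & Wachinger (2026) give a formula for smooth deformations of a path. Identities (7) and (8) below amount to this principle on the triangle with vertices $0,\mathbf 1_S,\mathbf 1$, where it can be checked directly. The vanishing of $\mathcal I_j(h)$ in Proposition 3(b) is an instance of the Sun–Sundararajan coincidence, which we also verify directly.

## 6 DISCUSSION AND LIMITATIONS

The simplification lies in the curvature estimate. The first inequality in (5) was already elementary, and we include its proof for completeness. The two impossibility theorems of Anonymous (2026) are independent of these bounds and are not treated here.

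Optimality in Proposition 3 is a worst-case statement given the curvatures and $L_f$, so a particular trained model may have much smaller error. As before, a numerical certificate requires valid upper bounds on those quantities and on $\mathcal I_j(h)$ and $\mathcal Q_j$.

## REFERENCES

Anonymous. PullSHAP: Principled attribution pullback through learned representations. Manuscript under review for ICLR 2027, 2026.

Kyriakos Axiotis, Sami Abu-al-haija, Lin Chen, Matthew Fahrbach, and Gang Fu. Greedy PIG: Adaptive integrated gradients. *arXiv:2311.06192*, 2023.

Emre Kavak and Christian Wachinger. Do feature attributions need generative flows? A theoretical and empirical reality check. *arXiv:2611.36030*, 2026.

Yi Sun and Mukund Sundararajan. Axiomatic attribution for multilinear functions. In *Proceedings of the 12th ACM Conference on Electronic Commerce*, pp. 177–178, 2011. Full version: *arXiv:1102.0989*.

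Mukund Sundararajan, Ankur Taly, and Qiqi Yan. Axiomatic attribution for deep networks. In *Proceedings of the 34th International Conference on Machine Learning*, pp. 3319–3328, 2017.

Geoff Ward, Sean Kamkar, and Jay Budzik. An exploration of the influence of path choice in game-theoretic attribution algorithms. *arXiv:2007.04169*, 2020.

## A PROOFS FOR THE MAIN BOUNDS

### A.1 Proof of Theorem 1

*Proof.* The definition of the atoms and the fundamental theorem of calculus for $t\mapsto q(t\mathbf 1_S)$ give

$$\widetilde q(S)-q(\mathbf 1_S)=\sum_{i\in S}\int_0^1\big[\partial_iq(t\mathbf 1)-\partial_iq(t\mathbf 1_S)\big]\,dt. \tag{7}$$

The segment from $t\mathbf 1_S$ to $t\mathbf 1$ lies in the cube and moves only the coordinates outside $S$, so

$$\partial_iq(t\mathbf 1)-\partial_iq(t\mathbf 1_S)=\sum_{k\notin S}\int_0^t\partial^2_{ik}q(t\mathbf 1_S+s\mathbf 1_{S^c})\,ds. \tag{8}$$

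The right side of (8) has norm at most $t\sum_{k\notin S}\kappa_{ik}$. Hence (7) gives

$$D_p(S)\le K_{\mathrm{cross}}(S)\int_0^1t\,dt=\tfrac12K_{\mathrm{cross}}(S)\le\tfrac12\mathcal K_p. \qquad\square$$

### A.2 Proof of Theorem 2

*Proof.* Let $e(S)=f(q(\mathbf 1_S))-f(\widetilde q(S))$. The Lipschitz hypothesis gives $|e(S)|\le L_fD_p(S)$, so

$$|\phi_j^{\mathrm{Sh}}-\phi_j^{\mathrm{SS}}|=\big|\mathbb E_j[e(S\cup\{j\})-e(S)]\big|\le\mathcal D_{p,j}.$$

By definition, $|\phi_j^{\mathrm{SS}}-\phi_j^{\mathrm{Pull}}|=\mathcal I_j(h)$ and $|\phi_j^{\mathrm{Pull}}-\widehat\phi_j|=\mathcal Q_j$. The triangle inequality gives the first claim. By Theorem 1, each of the two distortions in $\mathcal D_{p,j}$ is at most $\frac12\mathcal K_p$, which gives the second. $\square$

## B PROOF OF THE OPTIMAL CONSTANTS

*Proof of Proposition 3.*

**Step 1: averaging the crossing pairs.** Let $S$ be the random predecessor set of $j$. A pair containing $j$ is separated by exactly one of $S$ and $S\cup\{j\}$. Any other pair is separated by both sets if $j$ falls between its members, and by neither otherwise. The former event has probability $\frac13$. Therefore

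$$\mathbb E_j\big[K_{\mathrm{cross}}(S)+K_{\mathrm{cross}}(S\cup\{j\})\big]=\sigma_j+\tfrac23(\mathcal K_p-\sigma_j).$$

Multiplying by $L_f/2$ and applying Theorem 1 gives the first inequality in (6). The second follows from $\sigma_j\le\mathcal K_p$.

**Step 2: extremal distortion.** Take $x^0=0$ and $x=\mathbf 1$, so that $p=q$, and let $q$ be the polynomial

$$P(u)=\sum_{i<k}\kappa_{ik}u_iu_k.$$

It has the prescribed curvatures. Since $\partial_iP(t\mathbf 1)=t\sigma_i$, its atoms are $\sigma_i/2$. Thus

$$\widetilde q(S)=\tfrac12\sum_{i\in S}\sigma_i=K_{\mathrm{int}}(S)+\tfrac12K_{\mathrm{cross}}(S),\qquad q(\mathbf 1_S)=K_{\mathrm{int}}(S).$$

This proves (a).

**Step 3: extremal attribution error.** Keep the same endpoints, write $C=\mathcal K_p=\frac12\sum_i\sigma_i>0$, and set

$$q(u)=\big(C(2u_j-1),\,P(u)\big),\qquad f(z)=z_1z_2/C.$$

The first component of $q$ is affine, so the curvatures in the $\ell_1$ norm are again $\kappa_{ik}$. With $\ell(u)=\frac12\sum_i\sigma_iu_i$, we have

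$$z^0+\sum_iu_ia_i=\big(C(2u_j-1),\,\ell(u)\big),\qquad h(u)=(2u_j-1)\,\ell(u).$$

All true and surrogate latent points lie in the rectangle $[-C,C]\times[0,C]$. Both partial derivatives of $f$ have absolute value at most $1$ there, so we may take $L_f=1$.

The derivatives of $q$ and $f$ are affine along the integration segments. Every Gauss–Legendre rule integrates them exactly, so $\mathcal Q_j=0$.

Each other feature precedes $j$ with probability $\frac12$. Consequently,

$$\phi_j^{\mathrm{SS}}=\mathbb E_j\big[\ell(\mathbf 1_{S\cup\{j\}})+\ell(\mathbf 1_S)\big]=\tfrac12\sigma_j+\mathbb E_j\sum_{i\in S}\sigma_i=C.$$

By (4),

$$\phi_j^{\mathrm{Pull}}=\int_0^1\big[2tC+\tfrac12(2t-1)\sigma_j\big]\,dt=C.$$

Hence $\mathcal I_j(h)=0$ and $\widehat\phi_j=C$.

Finally, two given features other than $j$ both precede $j$ with probability $\frac13$, so

$$\phi_j^{\mathrm{Sh}}=\mathbb E_j\big[P(\mathbf 1_{S\cup\{j\}})+P(\mathbf 1_S)\big]=\tfrac12\sigma_j+\tfrac23(C-\sigma_j).$$

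Subtracting gives $\widehat\phi_j-\phi_j^{\mathrm{Sh}}=\frac13C+\frac16\sigma_j$, which proves (b). $\square$
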